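\documentclass[11pt]{article}
\usepackage[hmargin=2cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem*{assH}{Assumption (H)}
\newtheorem*{assV}{Assumption (V$_p$)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[2]{\medskip\noindent\underline{Step #1}: #2\par\smallskip\noindent}

\title{On the number of switching dates in a control problem\\ with c\`adl\`ag costs}
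\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider a finite horizon switching problem driven by an uncontrolled, possibly degenerate, diffusion in $\R^r$ with Lipschitz coefficients. The payoffs are bounded and Lipschitz in the state. The switching costs are bounded below by a positive constant, Lipschitz in the state, and merely c\`adl\`ag in time. Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo constructed $\varepsilon$-optimal strategies for c\`adl\`ag costs. We ask how many deterministic dates an $\varepsilon$-optimal strategy must have at its disposal. For a given initial state, we prove that $C\varepsilon^{-(r+1)}$ dates suffice. The dates depend on the data, but $C$ does not depend on how the costs vary in time. Two-mode examples driven by a Brownian motion show that the exponent $r+1$ cannot be lowered, in any dimension. Under a bound on the $p$-variation in time of the costs, measured in the uniform norm, the worst-case exponent is exactly $\min\{\max\{2,p\},r+1\}$.
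\end{abstract}

\section{Introduction}

In an \emph{optimal switching problem} a controller runs a system in one of finitely many modes. Each mode earns a random income, each change of mode has a price, and the controller chooses the times and the destinations of the changes so as to maximize the expected net payoff. To compute a strategy, one usually permits changes only at finitely many dates fixed in advance. We call such a set of dates a \emph{calendar}.

The theory of these problems is well developed for continuous costs. For instance, Carmona and Ludkovski \cite{CL} apply it to the scheduling of power plants, Djehiche, Hamad\`ene and Popier \cite{DHP} solve the problem through Snell envelopes, and Hamad\`ene and Morlais \cite{HM} study the associated variational inequalities. Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO} allow costs that are only c\`adl\`ag in time. An optimal strategy may then fail to exist, and they construct $\varepsilon$-optimal ones. These strategies switch at hitting times, which range in general over a continuum of dates.

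The loss caused by a uniform calendar with $n$ dates has also received much attention. For optimal stopping with Lipschitz data it is $O(n^{-1/2})$, see Bally and Pag\`es \cite{BP}; Dupuis and Wang \cite{DW} obtain a loss proportional to the mesh in a one-dimensional problem with smooth fit. For switching, Gassiat, Kharroubi and Pham \cite{GKP} prove the bound $O((\log n/n)^{1/2})$, without the logarithm for constant costs. Chassagneux, Elie and Kharroubi \cite{CEK} and Chassagneux and Richou \cite{CR} treat systems of reflected BSDEs. In these three papers the costs do not depend on time, and the exponents do not depend on the dimension.

Such estimates cannot hold for c\`adl\`ag costs, since a prescribed calendar may miss a short interval on which switching is cheap. The dates have to be fitted to the problem. We know of no earlier bound on their number that is free of assumptions on the time regularity of the costs.

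In this paper we find the optimal bound. We work in the Markovian framework, with a given initial state in $\R^r$, bounded payoffs, costs bounded away from zero, and data that are Lipschitz in the state (Assumption (H) below). Theorem \ref{upper} shows that the loss $e_n$ of the best calendars with $n$ dates satisfies
\[
e_n\le Cn^{-1/(r+1)},
\]
whatever the number and the size of the jumps of the costs. No ellipticity is required. In dimension one the classical rate therefore holds with no modulus of continuity in time. Theorem \ref{lower} gives, for every $r$ and $n$, a two-mode Brownian example with $e_n\ge cn^{-1/(r+1)}$. It also shows that any faster rate fails for some fixed problem. If the $p$-variation of the costs is bounded, the same theorems give the worst-case order $n^{-1/\kappa}$ with
\begin{equation}\label{kappa}
\kappa=\min\{\max\{2,p\},\,r+1\}.
\end{equation}
Thus a bound on the $p$-variation does not improve the exponent once $p\ge r+1$.

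A naive count suggests $r+2$ rather than $r+1$: one would reserve a date for each space-time cell of width $\varepsilon$ and duration $\varepsilon^2$. We draw the calendar at random instead, with an intensity proportional to what the controller loses by postponing a switch. This quantity has bounded total mass, which saves one power of $\varepsilon$. Acting at a rate proportional to the gain from acting is the idea behind randomized stopping (Krylov \cite{Kr}). The difference here is that the random draw is made once, before the system starts, and serves all trajectories. A further guide was the observation of Berg and Purcell \cite{BPu} that small scattered absorbers catch a diffusing particle almost as well as a whole surface.

Section \ref{s2} sets up the problem and collects standard facts on finite calendars. Section \ref{s3} constructs the calendar, and Section \ref{s4} contains the examples.

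\subsection{Notation and terminology}

We fix a horizon $T>0$ and a probability space $(\Omega,\F,\p)$ carrying a $d$-dimensional Brownian motion $B$, whose augmented filtration is $(\F_t)_{t\le T}$.
\begin{itemize}[leftmargin=*]
\item $\I=\{1,\dots,q\}$, with $q\ge2$, is the set of modes.
\item $|\cdot|$ is the Euclidean norm of a vector or an array, and also the cardinality of a finite set.
\item $\ball(x,\eta)$ is the closed ball of $\R^r$ with center $x$ and radius $\eta$. The volume of $\ball(0,1)$ is $\omega_r$.
\item $D_x$ and $D^2_{xx}$ are the first and second derivatives in the state variable.
\item $C$ is a constant that may change from line to line. It depends only on $T,q,r,d$ and on the numbers $\gamma,L$ of Assumption (H).
\end{itemize}

\section{Model definition and preliminary results}\label{s2}

For $(t,x)\in[0,T]\times\R^r$, let $X^{t,x}$ solve
\begin{equation}\label{sde}
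dX^{t,x}_s=b(s,X^{t,x}_s)\,ds+\sigma(s,X^{t,x}_s)\,dB_s\quad(t\le s\le T),\qquad X^{t,x}_t=x.
\end{equation}
The state process is $X:=X^{0,0}$; any other initial state reduces to this one by a translation. The remaining data are the payoff rates $\psi_i(t,x)$, the terminal payoffs $h_i(x)$ and the switching costs $g_{ij}(t,x)$, $i\ne j$. The following hypothesis is in force throughout.

\begin{assH}
There are constants $\gamma>0$ and $L\ge1$ such that:
\begin{enumerate}[label=(H\arabic*)]
\item $b$ and $\sigma$ are continuous, $L$-Lipschitz in $x$, and bounded by $L$ on $[0,T]\times\{0\}$;
\item $\psi_i$ and $h_i$ are Borel, bounded by $L$, and $L$-Lipschitz in $x$;
\item $g_{ij}\ge\gamma$, and $g_{ij}$ is c\`adl\`ag in $t$ and $L$-Lipschitz in $x$.
\end{enumerate}
\end{assH}

A \emph{strategy} starting in mode $i$ is a sequence $\mathcal S=(\tau_l,\xi_l)_{l\ge0}$. Here $0=\tau_0\le\tau_1\le\dots\le T$ are stopping times, $\xi_l$ is an $\F_{\tau_l}$-measurable mode, $\xi_0=i$, and $\xi_l\ne\xi_{l-1}$ on $\{\tau_l<T\}$. The number of switches $N:=|\{l\ge1:\tau_l<T\}|$ must be a.s.\ finite. The payoff is
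\[
J(\mathcal S,i)=\E\Big[\sum_{l=0}^N\int_{\tau_l}^{\tau_{l+1}}\psi_{\xi_l}(s,X_s)\,ds+h_{\xi_N}(X_T)-\sum_{l=1}^Ng_{\xi_{l-1}\xi_l}(\tau_l,X_{\tau_l})\Big].
\]
The running and terminal payoffs together are bounded by $\bar L:=L(T+1)$. We write $V^i$ for the supremum of $J(\cdot,i)$, and call $\mathcal S$ \emph{$\varepsilon$-optimal} if $J(\mathcal S,i)\ge V^i-\varepsilon$.

\begin{DEF}
A calendar is a finite deterministic set $G\subset[0,T)$. A strategy follows $G$ if $\tau_l\in G\cup\{T\}$ a.s.\ for all $l\ge1$. The supremum of $J(\cdot,i)$ over these strategies is denoted by $V^i(G)$, and
\[
e_n:=\inf_{|G|\le n}\ \max_{i\in\I}\,\big(V^i-V^i(G)\big),\qquad n\ge1.
\]
\end{DEF}

Clearly $V^i(G)$ increases with $G$, and $0\le e_n\le2\bar L$. To measure regularity in time, put $\|g(t)-g(s)\|:=\max_{i\ne j}\sup_x|g_{ij}(t,x)-g_{ij}(s,x)|$. For $p\in[1,\infty]$ we consider the following condition, and we define $\kappa$ by \eqref{kappa}.

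\begin{assV}
If $p<\infty$, then $\sum_k\|g(s_k)-g(s_{k-1})\|^p\le L^p$ for every finite increasing sequence $(s_k)$ in $[0,T]$. If $p=\infty$, nothing is required.
\end{assV}

\begin{LEM}\label{dense}
For every $\delta>0$ there is a calendar $\Pi$ containing $0$ such that $V^i-V^i(\Pi)\le\delta$ for all $i\in\I$.
\end{LEM}

\pf If we keep only the first $m$ switches of a strategy and let $m\to\infty$, the payoffs converge, by bounded and monotone convergence. So it suffices to approximate a strategy with bounded $N$. Replace $\tau_l$ by $T2^{-k}\lceil2^k\tau_l/T\rceil$. These stopping times decrease to $\tau_l$, and they are eventually smaller than $T$ on $\{\tau_l<T\}$. The process $g_{ij}(t,X_t)$ is right continuous and is dominated by the integrable variable $\sup_tg_{ij}(t,0)+L\sup_t|X_t|$. Hence the payoffs converge as $k\to\infty$, and a sufficiently fine dyadic calendar works for all $i$. \fin

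We next recall dynamic programming on a calendar $\Pi=\{t_0<\dots<t_{m-1}\}$, with $t_m:=T$. A \emph{route} from $i$ is a sequence of distinct modes $i=i_0,\dots,i_j$ with $0\le j<q$. Set $u^i_m:=h_i$ and, for $k<m$,
\begin{align}
w^i_k(x)&:=\E\Big[\int_{t_k}^{t_{k+1}}\psi_i(s,X^{t_k,x}_s)\,ds+u^i_{k+1}(X^{t_k,x}_{t_{k+1}})\Big],\label{w}\\
u^i_k(x)&:=\max_{\text{routes from }i}\Big\{w^{i_j}_k(x)-\sum_{l=1}^jg_{i_{l-1}i_l}(t_k,x)\Big\}.\label{u}
\end{align}
Since costs are positive, it never pays to visit a mode twice at the same date. By backward induction, $u^i_k(x)$ is the optimal payoff on $[t_k,T]$, from state $x$ and mode $i$, among strategies following $\Pi$. It is attained by taking a maximizing route at every date. The function $w^i_k$ has the same meaning for the calendar $\Pi\setminus\{t_k\}$. In particular $|u^i_k|,|w^i_k|\le\bar L$, the supremum $V^i(\Pi)$ is attained, and $V^i(\Pi)=u^i_0(0)$ if $t_0=0$.

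The next estimates are of a standard type (compare \cite{CEK,GKP}). What matters is that they involve neither $\Pi$ nor the time regularity of the costs.

\begin{LEM}\label{basic}
For every calendar $\Pi$:
\begin{enumerate}[label=(\roman*)]
\item the optimal strategies just described satisfy $\E[N^2]\le C$, for any initial time, state and mode;
\item all the functions $u^i_k$ and $w^i_k$ are $\Lambda$-Lipschitz, for a constant $\Lambda\le C$;
\item if $(b,\sigma)$ is replaced by a pair $(b',\sigma')$ satisfying (H1) and $|b-b'|+|\sigma-\sigma'|\le L\delta$, then $V^i(\Pi)$ changes by at most $C\delta$.
\end{enumerate}
\end{LEM}

\pf Let $N_k$ count the switches made at $t_k$ or later. The conditional payoff from $t_k$ on is at least $-\bar L$, by optimality, and at most $\bar L-\gamma\E[N_k|\F_{t_k}]$. So $\E[N_k|\F_{t_k}]\le2\bar L/\gamma$. Since $N^2\le2\sum_k(N_k-N_{k+1})N_k$ and $N_k-N_{k+1}$ is $\F_{t_k}$-measurable, we get $\E[N^2]\le2(2\bar L/\gamma)^2$. This is (i).

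Now take the strategy that is optimal for one state process $X'$, and use the same random times and modes with another state process $X''$. By (i), the payoff changes by at most
\[
L\,\E\big[(T+1+N)\sup_s|X'_s-X''_s|\big]\le C\,\E\big[\sup_s|X'_s-X''_s|^2\big]^{1/2}.
\]
The roles of $X'$ and $X''$ can be exchanged. The usual stability estimates for \eqref{sde}, with respect to the initial state and to the coefficients, give (ii) and (iii). \fin

\section{The Upper Bound}\label{s3}

In this section we extract a small calendar from an arbitrarily large one. Fix $\delta\in(0,1]$ and a calendar $\Pi=\{0=t_0<\dots<t_{m-1}\}$. Up to and including Proposition \ref{sample} we assume that $b$ and $\sigma$ are smooth in $x$, that their $x$-derivatives of each order $\ge1$ are bounded and jointly continuous, and that
\begin{equation}\label{smooth}
|D^2_{xx}b|+|D^2_{xx}\sigma|\le C/\delta.
\end{equation}
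A mollification will remove this restriction. The constants $C$ depend neither on $\delta$ nor on $\Pi$. Define
\[
a^i_k:=u^i_k-w^i_k\ge0,\qquad\rho(y):=(1+|y|^2)^{-(r+3)/2}.
\]
Thus $a^i_k(y)$ is the loss incurred by not acting at date $t_k$, in state $y$ and mode $i$. We first bound its total mass.

\begin{LEM}\label{mass}
For every $i\in\I$ we have $\displaystyle\sum_{k<m}\int_{\R^r}a^i_k\,\rho\,dy\le C$.
\end{LEM}

\pf Write $P_{s,t}v(y):=\E[v(X^{s,y}_t)]$. We claim that for every bounded $\Lambda$-Lipschitz function $v$,
\begin{equation}\label{quasi}
\Big|\int(P_{s,t}v-v)\,\rho\,dy\Big|\le C(t-s).
\end{equation}
By uniform approximation we may take $v$ smooth with bounded derivatives. Then $\phi(s,y):=P_{s,t}v(y)$ is of class $C^{1,2}$, its first two derivatives in $y$ are bounded, and it solves the backward Kolmogorov equation $\partial_s\phi+\mathcal L\phi=0$, where $\mathcal L$ is the generator of \eqref{sde} (see \cite[Chapter 5]{Fr}). Moreover $|D_x\phi|\le C$, because $\E|X^{s,y}_t-X^{s,y'}_t|\le C|y-y'|$. The decay of $\rho$ allows one integration by parts:
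\[
\int\mathcal L\phi\;\rho\,dy=\int D_x\phi\cdot\Big(b\rho-\tfrac12\operatorname{div}(\sigma\sigma^{\mathtt T}\rho)\Big)dy.
\]
By (H1) and the inequality $|D_x\rho|\le C\rho/(1+|y|)$, the last factor is bounded by the integrable function $C(1+|y|)\rho(y)$. Integrating in time proves \eqref{quasi}.

By \eqref{w},
\[
a^i_k\le(u^i_k-u^i_{k+1})+(u^i_{k+1}-P_{t_k,t_{k+1}}u^i_{k+1})+L(t_{k+1}-t_k).
\]
Integrate against $\rho$ and sum over $k$. The first terms telescope, and the second ones are controlled by \eqref{quasi}. \fin

To use this integral bound along a trajectory, we follow a small ball of initial states. We rely on the flow theorem of Kunita \cite[Section 4.6]{Ku}. Under our smoothness assumptions, $\Phi_t(x):=X^{0,x}_t$ has a version which is a smooth diffeomorphism of $\R^r$ for every $t$. Its derivatives are continuous in $(t,x)$ and solve the equations obtained by differentiating \eqref{sde}. For a bounded Borel function $v$, put
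\[
\langle v\rangle_t:=\frac1{\omega_r\delta^r}\int_{\ball(0,\delta)}v(\Phi_t(x))\,dx.
\]

\begin{LEM}\label{flow}
There is a non-decreasing adapted process $R\ge1$ with $\E[R_T]\le C$ and the following property. Almost surely, for every $t$, the ball $U_t:=\ball(X_t,\delta R_t)$ contains $\Phi_t(\ball(0,\delta))$, and
\begin{equation}\label{density}
\langle v\rangle_t\le R_t\,\delta^{-r}\int_{U_t}v\,\rho\,dy\qquad\text{for all bounded Borel }v\ge0.
\end{equation}
\end{LEM}

\pf The matrices $\mathcal J:=D_x\Phi$ and $\mathcal K:=\mathcal J^{-1}$ start from the identity and solve linear stochastic equations whose coefficients are bounded by $C$. The array $\delta D_x\mathcal J$ starts from $0$ and solves a linear equation of the same kind, with additional drift and diffusion terms that are bounded by $C|\mathcal J|^2$, thanks to \eqref{smooth}. Also $|D_x\mathcal K|\le|\mathcal K|^2|D_x\mathcal J|$. The Burkholder--Davis--Gundy, Gronwall and H\"older inequalities therefore give, for each $\alpha\ge2$ and all $x$,
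\[
\E\Big[\sup_{t\le T}\big(|\mathcal J_t|+|\mathcal K_t|+\delta|D_x\mathcal J_t|+\delta|D_x\mathcal K_t|\big)^\alpha(x)\Big]\le C_\alpha ,
\]
with $C_\alpha$ independent of $x$ and $\delta$. For $\alpha>r$, Morrey's inequality rescaled to $\ball(0,\delta)$ reads
\[
\sup_{\ball(0,\delta)}|f|^\alpha\le C_\alpha\,\delta^{-r}\int_{\ball(0,\delta)}\big(|f|^\alpha+\delta^\alpha|D_xf|^\alpha\big)dx.
\]
Hence every moment of $S_t:=1+\sup_{s\le t,\,|x|\le\delta}(|\mathcal J_s(x)|+|\mathcal K_s(x)|)$ is bounded independently of $\delta$.

The set $\Phi_t(\ball(0,\delta))$ lies in $\ball(X_t,\delta S_t)$. On this set, the Jacobian determinant of $\Phi_t^{-1}$ is at most $S_t^r$ in absolute value, and $1/\rho\le(1+|X_t|+S_t)^{r+3}$. By a change of variables, we may take
$R_t:=\max\{1,\omega_r^{-1}\}\,S_t^r\,(1+\sup_{s\le t}|X_s|+S_t)^{r+3}$. \fin

\begin{PROP}\label{sample}
There is a calendar $G\subset\Pi$ such that $|G|\le C\delta^{-(r+1)}$ and $V^i(\Pi)-V^i(G)\le C\delta$ for all $i\in\I$.
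\end{PROP}

\pf We abbreviate $R_{t_k}$, $U_{t_k}$ and $\langle\cdot\rangle_{t_k}$ to $R_k$, $U_k$ and $\langle\cdot\rangle_k$.

\step{1}{A random calendar and a strategy that follows it.}
On an auxiliary probability space, take independent Poisson point processes $\mathcal P^i_k$ on $\R^r$, for $i\in\I$ and $k<m$, with intensities
\[
\delta^{-(r+1)}a^i_k(y)\rho(y)\,dy.
\]
Within this proof, $\p$ and $\E$ refer to the product space. Let $G$ be the set of dates $t_k$ for which some $\mathcal P^i_k$ is non-empty. By Lemma \ref{mass},
\begin{equation}\label{size}
\E|G|\le C\delta^{-(r+1)}.
\end{equation}

Set $K_0:=4\Lambda+qL+1$. Let $k^*$ be the first index $k<m$ with $K_0\delta R_k>\gamma/2$, or $m$ if there is none. Fix an initial mode $\iota_0=i$. Suppose that the system reaches the date $t_k$ in mode $\iota_k$, and define the event
\[
H_k:=\{k<k^*\}\cap\{\mathcal P^{\iota_k}_k\cap U_k\ne\emptyset\}.
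\]
Off $H_k$ the controller does nothing. On $H_k$ the controller picks the lexicographically first point $y$ of $\mathcal P^{\iota_k}_k\cap U_k$, and switches along a route that attains the maximum in \eqref{u} for $u^{\iota_k}_k(y)$. Ties between routes are broken by a fixed order. Let $\iota_{k+1}$ be the resulting mode, and let $c_k$ be the total cost paid at $t_k$, evaluated at the true state $X_{t_k}$. Almost surely $a^{\iota_k}_k(y)>0$, so the route contains a switch. Therefore
\begin{equation}\label{cost}
c_k\ge\gamma\one_{H_k}.
\end{equation}
For each fixed realization of the point processes, this is an ordinary strategy that follows $G$.

\step{2}{The loss at one date.}
Let $\G_k$ be generated by $\F_{t_k}$ and by all $\mathcal P^j_l$ with $l<k$. Then $\iota_k$ is $\G_k$-measurable and $k^*$ is a $(\G_k)$-stopping time. Put
\[
\zeta_k:=\langle u^{\iota_k}_k\rangle_k-\langle w^{\iota_{k+1}}_k\rangle_k+c_k,\qquad
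\Psi_k:=\int_{t_k}^{t_{k+1}}\langle\psi_{\iota_{k+1}}(s,\cdot)\rangle_s\,ds,
\]
and
\begin{equation}\label{mart}
M_k:=\langle u^{\iota_k}_k\rangle_k+\sum_{l<k}(\Psi_l-c_l+\zeta_l),\qquad0\le k\le m.
\end{equation}
We have $M_{k+1}-M_k=\Psi_k+\langle u^{\iota_{k+1}}_{k+1}\rangle_{k+1}-\langle w^{\iota_{k+1}}_k\rangle_k$. The mode $\iota_{k+1}$ is determined by $\F_{t_k}$ and the point processes. Condition on these, apply the Markov property and \eqref{w} to each trajectory $\Phi_\cdot(x)$, and average over $x$. This shows that $M$ is a $(\G_k)$-martingale.

On $H_k$, the chosen point $y$ and all the points $\Phi_{t_k}(x)$, $|x|\le\delta$, belong to $U_k$. If the three terms of $\zeta_k$ are evaluated at $y$ instead, their sum is zero, by the choice of the route. The Lipschitz bounds then give
\begin{equation}\label{hit}
\zeta_k\le(4\Lambda+qL)\,\delta R_k\qquad\text{on }H_k.
\end{equation}
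Off $H_k$ we have $\zeta_k=\langle a^{\iota_k}_k\rangle_k$. By \eqref{density}, this is at most $\delta R_k\lambda_k$, where
\[
\lambda_k:=\delta^{-(r+1)}\int_{U_k}a^{\iota_k}_k\,\rho\,dy.
\]
The processes $\mathcal P^j_k$ are independent of $\G_k$, so $\p[H_k|\G_k]=1-e^{-\lambda_k}$ on $\{k<k^*\}$. On this event,
\[
\E[\zeta_k\one_{H_k^c}|\G_k]\le\delta R_k\,\lambda_ke^{-\lambda_k}\le\delta R_k\,(1-e^{-\lambda_k}).
\]
Together with \eqref{hit}, this yields
\begin{equation}\label{key}
\E[\zeta_k|\G_k]\le K_0\,\delta R_k\,\p[H_k|\G_k]\qquad\text{on }\{k<k^*\}.
\end{equation}
In other words, the loss from waiting can be charged to the dates at which the controller acts.

\step{3}{The controller acts rarely.}
By \eqref{cost}, \eqref{key} and the definition of $k^*$, we have $\E[c_k-\zeta_k|\G_k]\ge\frac\gamma2\p[H_k|\G_k]$ on $\{k<k^*\}$. Apply optional sampling to $M$ between $l$ and $k^*\vee l$. Since $|u^j_k|\le\bar L$ and $\sum_k|\Psi_k|\le\bar L$, we obtain
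\[
\frac\gamma2\,\E\Big[\sum_{k\ge l}\one_{H_k}\Big|\G_l\Big]\le\E\Big[\sum_{l\le k<k^*}(c_k-\zeta_k)\Big|\G_l\Big]\le3\bar L.
\]
The increments $R_l-R_{l-1}$, with $R_{-1}:=0$, are non-negative and $\G_l$-measurable. Hence
\begin{equation}\label{rare}
\E\Big[\sum_kR_k\one_{H_k}\Big]=\sum_l\E\Big[(R_l-R_{l-1})\sum_{k\ge l}\one_{H_k}\Big]\le\frac{6\bar L}\gamma\,\E[R_T]\le C.
\end{equation}

\step{4}{The total loss.}
By \eqref{key} and \eqref{rare}, $\E[\sum_{k<k^*}\zeta_k]\le C\delta$. No cost is paid from $k^*$ on. Optional sampling between $k^*$ and $m$, followed by Markov's inequality, gives
\[
\E\Big[\sum_{k^*\le k<m}\zeta_k\Big]\le3\bar L\,\p[k^*<m]\le3\bar L\,\p[K_0\delta R_T>\gamma/2]\le C\delta.
\]
So the identity $M_0=\E[M_m]$ implies
\[
\langle u^i_0\rangle_0\le\E\Big[\langle h_{\iota_m}\rangle_m+\sum_{k<m}(\Psi_k-c_k)\Big]+C\delta.
\]
The left side is at least $V^i(\Pi)-\Lambda\delta$. On the right side, replace the averages of $h$ and $\psi$ by their values along $X$. The error is at most $\bar L\delta\,\E[R_T]$. The expectation then becomes the payoff of our strategy, averaged over the point processes, which is at most $\E[V^i(G)]$. Thus $\E[V^i(\Pi)-V^i(G)]\le C\delta$ for each $i$. In view of \eqref{size}, the random variable
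\[
\delta^{r+1}|G|+\delta^{-1}\sum_{i\in\I}\big(V^i(\Pi)-V^i(G)\big)
\]
has mean at most $C$, so it is at most $C$ for some realization of $G$. All its terms are non-negative, because $G\subset\Pi$. This realization is the desired calendar. \fin

We now drop the smoothness of $b$ and $\sigma$ and state our first main result.

\begin{THM}\label{upper}
Under Assumption (H) we have $e_n\le Cn^{-1/(r+1)}$ for all $n\ge1$. If (V$_p$) also holds for some $p\in[1,\infty]$, then
\[
e_n\le Cn^{-1/\kappa},\qquad\kappa=\min\{\max\{2,p\},r+1\}.
\]
In that case, for every $\varepsilon\in(0,1]$ there is a calendar with at most $C\varepsilon^{-\kappa}$ dates which is followed by an $\varepsilon$-optimal strategy from each initial mode. The constants depend only on $T,q,r,d,\gamma,L$.
\end{THM}

\pf Fix $\delta\in(0,1]$ and take $\Pi$ from Lemma \ref{dense}.

\step{1}{The exponent $r+1$.}
Convolve $b$ and $\sigma$ in $x$ with a standard mollifier supported in $\ball(0,\delta)$. Each coefficient moves by at most $L\delta$. The new pair satisfies (H1) with $2L$ in place of $L$, as well as the smoothness assumptions of this section, including \eqref{smooth}. Apply Proposition \ref{sample} to the new problem, and then Lemma \ref{basic}(iii) to both $\Pi$ and $G$. For the original problem we obtain
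\[
|G|\le C\delta^{-(r+1)},\qquad V^i-V^i(G)\le C\delta\quad(i\in\I).
\]

\step{2}{The exponent $\max\{2,p\}$, when $p<r+1$.}
This is the usual argument of delaying the switches, as in \cite{GKP}. Split $\Pi$ from left to right into blocks of consecutive dates. A block that begins at $s$ continues as long as its dates $t$ satisfy $t-s\le\delta^2$ and $\|g(t)-g(s)\|\le\delta$. Let $G$ consist of the last date of each block. By (V$_p$),
\[
|G|\le1+T\delta^{-2}+(L/\delta)^p\le C\delta^{-\max\{2,p\}}.
\]
Take the optimal strategy for $\Pi$ from Lemma \ref{basic}, and delay each switching time $\tau_l<T$ to the last date $\tau'_l$ of its block. The order of the switches and the final mode are unchanged. The running payoff changes by at most $2L\delta^2N$, and the $l$-th cost by at most $2\delta+L|X_{\tau'_l}-X_{\tau_l}|$. Since $\tau'_l$ is a function of $\tau_l$,
\[
\E\big[|X_{\tau'_l}-X_{\tau_l}|\,\big|\,\F_{\tau_l}\big]\le C\delta(1+|X_{\tau_l}|)\qquad\text{on }\{\tau_l<T\}.
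\]
Hence $V^i(\Pi)-V^i(G)\le C\delta\,\E[N(1+\sup_t|X_t|)]\le C\delta$.

\step{3}{Conclusion.}
In all cases there is a calendar with at most $C_0\delta^{-\kappa}$ dates and a loss of at most $C\delta$, where $C_0\le C$. For $n\ge C_0$ choose $\delta=(C_0/n)^{1/\kappa}$. For smaller $n$ use $e_n\le2\bar L$. The assertion on strategies follows because $V^i(G)$ is attained. \fin

\section{The Lower Bound}\label{s4}

In this section $T=\gamma=1$, $q=2$, $d=r$ and $X=B$, and all constants depend only on $r$. Given a bounded cost $g\ge1$, we take
\begin{equation}\label{two}
\psi_1=\psi_2=0,\qquad g_{12}=g,\qquad g_{21}=1,\qquad h_1=-g(1,\cdot),\qquad h_2=0.
\end{equation}
It never pays to leave mode 2. Hence $V^1=\sup_\tau\E[-g(\tau,B_\tau)]$, where $\tau$ runs over the stopping times bounded by $1$. The value $V^1(G)$ is the same supremum over stopping times with values in $G\cup\{1\}$.

Our costs have two parts. The first penalizes the controller for waiting once $B$ has reached a certain hyperplane. The second offers a small discount near this hyperplane, but only around a few points at a time. Precisely,
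\begin{equation}\label{g}
g(t,x)=2+e^{(t-1)/2}|\cos x_1|-\beta(t,x),
\end{equation}
where $\beta$ is built as follows.

Let $\Gamma:=\{\pi/2\}\times[-1,1]^{r-1}$. For $\delta\in(0,1/2]$, fix a set $\Gamma_\delta\subset\Gamma$ with $|\Gamma_\delta|\le C\delta^{1-r}$ such that every point of $\Gamma$ is within $\delta/4$ of $\Gamma_\delta$. Split $\Gamma_\delta$ into $k$ groups, possibly empty, with at most $\nu$ points each. Put $\eta:=\delta^2/(64r)$. Cut an interval $[s,s')$ into consecutive windows of length $\eta/k$, closed on the left and open on the right; the last one may be shorter. Assign the groups to the windows cyclically, and let $F_t$ be the group assigned to the window containing $t$. We call
\[
\beta(t,x)=\big(\delta-\operatorname{dist}(x,F_t)\big)^+,\qquad t\in[s,s'),
\]
a \emph{pattern of height $\delta$ and size $\nu$}; here $\operatorname{dist}(x,\emptyset)=\infty$. Every group appears in every subinterval of length $\eta$.

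\begin{DEF}
A discount is a function $\beta$ that vanishes for $t<1/2$ and for $t=1$, and that consists of either
\begin{enumerate}[label=(\alph*)]
\item a single pattern on $[1/2,1)$, or
\item patterns of size $1$ on the intervals $[1-2^{-j},1-2^{-j-1})$, $j\ge1$, with non-increasing heights $\delta_j\le2^{-j}$.
\end{enumerate}
\end{DEF}

For every discount, the cost \eqref{g} takes values in $[1,3]$, is $2$-Lipschitz in $x$, and is c\`adl\`ag in $t$. So (H) holds with a constant $L$ that depends only on $r$. Note also that $\beta=0$ on $\{|x_1|\le1\}$, and that each pattern satisfies $\eta\le(s'-s)/2$.

Let $\ell^y$ be the local time of the first coordinate $B^1$ at level $y$, normalized so that $|B^1-y|-\ell^y$ is a martingale. By the It\^o--Tanaka formula \cite[Chapter VI]{RY},
\begin{equation}\label{tanaka}
e^{(t-1)/2}|\cos B^1_t|-A_t\quad\text{is a martingale, where}\quad A_t:=\sum_{j\in\mathbb Z}\int_0^te^{(v-1)/2}\,d\ell^{\pi/2+j\pi}_v.
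\end{equation}
Consequently, for every stopping time $\tau\le1$,
\begin{equation}\label{Z}
\E[-g(\tau,B_\tau)]=-2-e^{-1/2}+\E[Z_\tau],\qquad Z_t:=\beta(t,B_t)-A_t.
\end{equation}
A discount of height $\delta$ is thus useful only while $A\le\delta$. This constraint produces the extra power of $\delta$ in the next estimate.

\begin{LEM}\label{catch}
There is a constant $K>0$ such that, for all $z\in\Gamma$, $t\in[1/2,1]$ and $\delta>0$,
\[
\p\big[|B_t-z|\le\delta,\ A_t\le\delta\big]\le K\delta^{r+1}.
\]
\end{LEM}

\pf The last $r-1$ coordinates of $B_t$ are independent of $B^1$ and have a bounded density. They contribute a factor $C\delta^{r-1}$. Since $A\ge\ell^{\pi/2}/2$, it remains to bound the probability that $|B^1_t-\pi/2|\le\delta$ and $\ell^{\pi/2}_t\le2\delta$.

By Tanaka's formula and L\'evy's characterization, $W:=|B^1-\pi/2|-\ell^{\pi/2}+2\delta$ is a Brownian motion started at $y_0=\pi/2+2\delta$. On the event in question, $W\ge0$ on $[0,t]$ and $W_t\le3\delta$. Let $\varphi_t$ be the density of $B^1_t$; it satisfies $|\varphi'_t|\le1/2$. By the reflection principle, the probability is at most
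$\int_0^{3\delta}\big(\varphi_t(y_0-y)-\varphi_t(y_0+y)\big)dy\le5\delta^2$. \fin

Let $\theta_1$ and $\theta_2$ be the first times at which $|B^1|$ equals $1$ and $\pi/2$, respectively (infinite if this does not happen by time $1$). For $1/2\le s<s'\le1$, define
\[
\mathcal E(s,s'):=\{\theta_1>s,\ \theta_2\le(s+s')/2,\ B_{\theta_2}\in\Gamma\},\qquad Q(s,s'):=\p[\mathcal E(s,s')].
\]
This event contains a non-empty open set of Brownian paths, so $Q(s,s')>0$. It does not depend on $\beta$.

\begin{LEM}\label{gap}
Suppose that a discount has a pattern of height $\delta$ and size $\nu$ on $[s,s')$. Then, for every calendar $G$,
\[
V^1-V^1(G)\ge\tfrac12Q(s,s')\,\delta-K\,|G|\,\nu\,\delta^{r+2}.
\]
\end{LEM}

\pf We first build a stopping time $\hat\tau$ that collects the discount. Off $\mathcal E:=\mathcal E(s,s')$, set $\hat\tau:=\theta_2\wedge1$. There $A_{\hat\tau}=0$, so $Z_{\hat\tau}\ge0$. On $\mathcal E$, let $\hat\tau$ be the first time $t\ge\theta_2$ such that $\operatorname{dist}(B_{\theta_2},F_t)\le\delta/4$. This time is known at $\theta_2$, and $\hat\tau<\theta_2+\eta\le s'$. Hence $\Delta:=|B_{\hat\tau}-B_{\theta_2}|$ satisfies
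\[
\E[\one_{\mathcal E}\Delta]\le\sqrt{r\eta}\;\p[\mathcal E]=\tfrac18\delta\,\p[\mathcal E].
\]
On $\mathcal E$ we have $\beta(\hat\tau,B_{\hat\tau})\ge3\delta/4-\Delta$. We also have $A_{\theta_2}=0$, $\cos B^1_{\theta_2}=0$ and $|\cos B^1_{\hat\tau}|\le\Delta$. So \eqref{tanaka} gives $\E[\one_{\mathcal E}A_{\hat\tau}]\le\E[\one_{\mathcal E}\Delta]$. Altogether,
\begin{equation}\label{good}
\E[\one_{\{\theta_1>s\}}Z_{\hat\tau}]\ge\big(\tfrac34-\tfrac18-\tfrac18\big)\delta\,\p[\mathcal E]=\tfrac12Q(s,s')\,\delta.
\end{equation}

Now let $\tau$ be a stopping time with values in $G\cup\{1\}$. The process $Z$ vanishes on $[0,\theta_1\wedge1]$, and $Z_1\le0$. After time $s$, every pattern has height at most $\delta$ and groups of at most $\nu$ points. Thus $Z_\tau\le\delta$ on $\{\theta_1>s\}$. On this event, $Z_\tau>0$ is possible only if, for some $t\in G\cap(s,1)$ and some $z\in F_t$, we have $|B_t-z|\le\delta$ and $A_t\le\delta$. By Lemma \ref{catch},
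\begin{equation}\label{bad}
\E[\one_{\{\theta_1>s\}}Z_\tau]\le K\,|G|\,\nu\,\delta^{r+2}.
\end{equation}
Define $\tau^*:=\tau\vee\theta_1$ on $\{\theta_1\le s\}$ and $\tau^*:=\hat\tau$ on $\{\theta_1>s\}$. This is a stopping time, because $\hat\tau>s$ on the second event. On the first event $Z_{\tau^*}=Z_\tau$. By \eqref{Z},
\[
V^1-\E[-g(\tau,B_\tau)]\ge\E[Z_{\tau^*}-Z_\tau]=\E\big[\one_{\{\theta_1>s\}}(Z_{\hat\tau}-Z_\tau)\big].
\]
Since $\tau$ is arbitrary, \eqref{good} and \eqref{bad} prove the lemma. \fin

We can now show that the exponents of Theorem \ref{upper} are optimal.

\begin{THM}\label{lower}
Let $r\ge1$, $T=\gamma=1$, $q=2$, and let $X$ be an $r$-dimensional Brownian motion. There are constants $L\ge1$ and $c>0$, depending only on $r$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $p\in[1,\infty]$ and every $n\ge1$, there is a problem satisfying (H) and (V$_p$) for which
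\[
e_n\ge c\,n^{-1/\kappa},\qquad\kappa=\min\{\max\{2,p\},r+1\}.
\]
\item For every positive sequence $\epsilon_n\to0$, there is a single problem satisfying (H) for which
\[
\limsup_{n\to\infty}\frac{e_n}{\epsilon_n\,n^{-1/(r+1)}}=\infty.
\]
\end{enumerate}
\end{THM}

\pf (i) Take a single pattern of height $\delta$, with $k=\lceil\delta^{2-\kappa}\rceil$ groups that are as equal as possible. Since $\kappa\le r+1$, we can take $\nu\le C\delta^{1-r}/k+1\le C\delta^{\kappa-r-1}$. With $Q_0:=Q(1/2,1)$, Lemma \ref{gap} gives
\[
e_n\ge\delta\big(\tfrac12Q_0-C_1n\delta^\kappa\big)
\]
for a constant $C_1$. Choose $\delta=c_1n^{-1/\kappa}$, where $0<c_1\le1/2$ and $C_1c_1^2\le Q_0/4$. As $\kappa\ge2$, we get $e_n\ge\frac14Q_0c_1n^{-1/\kappa}$.

It remains to check (V$_p$) for $p<\infty$. The second term of \eqref{g} has total variation less than $1$ in the uniform norm. If $\kappa=2$, then $k=1$, and $\beta$ changes only twice, by $\delta$ each time. If $\kappa>2$, then $p\ge\kappa$. In this case $t\mapsto\beta(t,\cdot)$ is a step function with at most $C\delta^{-\kappa}$ jumps, and any two of its values differ by at most $\delta$. Along any increasing sequence of times, the $p$-th powers of its increments therefore sum to at most $C\delta^{p-\kappa}\le C$. By Minkowski's inequality, (V$_p$) holds in both cases with $L$ depending only on $r$.

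(ii) Let $Q_j:=Q(1-2^{-j},1-2^{-j-1})$. Choose integers $n_1<n_2<\cdots$ so large that the numbers $\delta_j:=(Q_j/(4Kn_j))^{1/(r+1)}$ decrease, that $\delta_j\le2^{-j}$, and that
\[
j\,\epsilon_{n_j}\le\frac{Q_j}4\Big(\frac{Q_j}{4K}\Big)^{1/(r+1)}.
\]
Take the discount of type (b) with heights $\delta_j$. Lemma \ref{gap}, applied to its $j$-th pattern, yields
$e_{n_j}\ge Q_j\delta_j/4\ge j\,\epsilon_{n_j}n_j^{-1/(r+1)}$. \fin

The costs \eqref{g} are not differentiable in $x$. Our last example shows that smoothness in the state does not remove the dependence on the dimension: the uniform rate $n^{-1/2}$ still fails for $r\ge5$. The proof uses the classical volume bound for the quantization error (see Graf and Luschgy \cite{GL}).

\begin{PROP}\label{smoothcost}
There is $c>0$, depending only on $r$, with the following property. For every $n\ge1$ there is a cost $g$, c\`adl\`ag in $t$, with $1\le g\le1+2r$ and with all partial derivatives in $x$ of order $\ge1$ bounded by $1$, such that the problem \eqref{two} satisfies $e_n\ge c\,n^{-2/r}$.
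\end{PROP}

\pf Put $\mu(t,x):=e^{(t-1)/2}(\sin x_1,\dots,\sin x_r)$. Then $Y_t:=\mu(t,B_t)$ is a martingale with values in the cube $[-1,1]^r$. Fix $\eta\in(0,1)$. Let $(z_t)$ be a right continuous step function with values in the cube, which comes within $\eta$ of every point of the cube during $[1-\eta,1)$. The cost
\[
g(t,x):=1+\tfrac r2-z_t\cdot\mu(t,x)+\tfrac12|z_t|^2
\]
satisfies the stated bounds. Since $\E[z_\tau\cdot Y_\tau]=\E[z_\tau\cdot Y_1]$ for every stopping time $\tau\le1$,
\[
\E[-g(\tau,B_\tau)]=-1-\tfrac r2+\tfrac12\E|Y_1|^2-\tfrac12\E|Y_1-z_\tau|^2.
\]
At time $1-\eta$, an unrestricted controller can select $\tau\in[1-\eta,1)$ with $|z_\tau-Y_{1-\eta}|\le\eta$. Then $\E|Y_1-z_\tau|^2\le r\eta+\eta^2$.

If instead $\tau\in G\cup\{1\}$ with $|G|\le n$, then $z_\tau$ takes at most $n+1$ values. For a small constant $c_2$, the balls of radius $c_2n^{-1/r}$ around these values cover at most half of the cube. The density of $Y_1$ is bounded below by a positive constant on $(-1,1)^r$. Hence $\E|Y_1-z_\tau|^2\ge c_3n^{-2/r}$, with $c_3>0$ depending only on $r$. It suffices to take $\eta$ small enough. \fin

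\begin{REM}
The calendar in Theorem \ref{upper} has to depend on the data. Given $G$, take \eqref{two} with $g=2-\one_I(t)$, where $I=[s,s')\subset[1/2,1)$ misses $G$. Then $V^1-V^1(G)=1$. Moreover, no uniform rate holds for general bounded adapted c\`adl\`ag costs, which are allowed in \cite[Section 2]{HJO}. Indeed, let $I$ be chosen uniformly among $k$ disjoint intervals of this form by an $\F_{1/2}$-measurable draw. Then $e_n\ge1-n/k$.
\end{REM}

\begin{REM}
We have not determined the exact exponent for costs that are smooth in the state: Theorem \ref{upper} and Proposition \ref{smoothcost} leave a gap. Nor do our results cover generators that depend on the solution, as in \cite[Section 3]{HJO}, or dynamics that depend on the mode, as in \cite{GKP}.
\end{REM}

\end{document}
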